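\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}

\title{Sparsity of Profile Maximum Likelihood\\ and a Parameterized Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how many distinct probability values are needed to maximize the likelihood of a profile with $k$ distinct frequencies. Anari, Charikar, Shiragur and Sidford showed that $k+1$ values suffice for the convex relaxation of profile maximum likelihood (PML). Their passage from the relaxation to the likelihood loses a factor $n^{O(k)}$, where $n$ is the sample size. We show that the likelihood itself is sparse, with bounds that do not depend on $n$ or on the domain size. First, some $(1-\eps)$-approximate PML distribution has $O(k^4/\eps)$ distinct values. Second, in every exact PML distribution, all but a bounded number of the symbols of probability $\Omega(1/n)$ share at most $k$ values, and $k$ is best possible. Using the first result, we compute a $(1-\eps)$-approximate PML distribution in time $(k/\eps)^{O(k^5/\eps)}\poly(n)$. Using the second, we compute an exact PML distribution in polynomial time for each fixed $k$ when no symbol is seen exactly once.
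\end{abstract}

\section{Introduction}\label{sec:intro}
We study \emph{profile maximum likelihood} (PML): given $n$ independent samples, find the distribution under which the observed multiset of frequencies is most likely. This estimator was introduced in \cite{OSVZ04}. Plugging it into a symmetric property, such as entropy or support size, is sample optimal over a wide range of accuracies \cite{ADOS17,HS21}.

Provable algorithms for PML solve a convex relaxation and round its solution \cite{CSS19,ACSS21,ACSS20,CJSS22}. Anari, Charikar, Shiragur and Sidford \cite{ACSS20} observed that this relaxation is sparse. If the sample has $k$ distinct frequencies, then some optimum of the relaxation uses only $k+1$ probability values. By rounding such an optimum they computed an $\exp(-O(k\log n))$-approximate PML distribution in polynomial time.

Their sparsity argument depends on two features of the relaxation. A probability value may be given to a fractional number of symbols, and the objective is linear in these numbers once the other variables are normalized. The likelihood has neither feature. It also differs from the relaxation by a factor that depends on the distribution and can be as large as $n^{\Theta(k)}$. A maximizer might therefore use more and more values as $n$ grows, in order to improve this factor. This leads to our question.
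\begin{center}
\emph{Is sparsity a property of PML itself, or only of its relaxation?}
\end{center}

We show that it is a property of PML itself. A number of values polynomial in $k$ and $1/\eps$ achieves a $1-\eps$ fraction of the optimum. Exact maximizers use just $k$ values, apart from a bounded number of symbols and those of probability far below $1/n$. This structure also has an algorithmic use. For small $k$ it lets us replace the factor $\exp(-O(k\log n))$, which tends to zero with $n$, by $1-\eps$.

\paragraph{Notation and basic definitions:}
The domain is $[N]$, where $N$ is any integer that is at least the number of observed symbols. A \emph{profile} $\phi$ of length $n$ consists of distinct frequencies $0<m_1<\dots<m_k$ and multiplicities $\phi_1,\dots,\phi_k\ge1$ with $\sum_j\phi_jm_j=n$. We set $m_0=0$, $\phi_0=N-\sum_{j\ge1}\phi_j$ and $K=k+1$. We call the indices $0,\dots,k$ \emph{labels}, view $\phi$ as a vector in $\Z^K$, and write $e_0,\dots,e_k$ for the standard basis.

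Let $\bbP(p,\phi)$ be the probability that $n$ samples from $p$ have profile $\phi$. A \emph{PML distribution} maximizes $\bbP(\cdot,\phi)$ over distributions on $[N]$. A \emph{$\beta$-approximate PML distribution} achieves at least $\beta$ times the maximum. For a matrix, $\|\cdot\|_1$ is the sum of the absolute values of its entries. Two nonnegative matrices are \emph{within a factor} $c$ if each is entrywise at most $c$ times the other. All constants hidden in $O(\cdot)$ and $\poly(\cdot)$ are absolute.

\paragraph{Paper organization:}
Section~\ref{sec:results} states our results. Section~\ref{sec:prelim} writes the likelihood as a multilinear form and recalls the relaxation. Section~\ref{sec:sparse} proves approximate sparsity, Section~\ref{sec:alg} gives the approximation scheme, and Section~\ref{sec:exact} treats exact maximizers. Three supporting proofs are in Appendix~\ref{app}.

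\section{Results}\label{sec:results}
We give two structural results, each with an algorithmic consequence. All of them hold for every domain size $N$.

\paragraph{Approximate sparsity:}
Our first result is an analogue of the sparsity lemma of \cite{ACSS20} for the true likelihood.
\begin{theorem}[Sparse approximate PML]\label{thm:sparse}
For every $\eps\in(0,1/2)$, every profile with $k$ distinct frequencies has a $(1-\eps)$-approximate PML distribution with $O(k^4/\eps)$ distinct probability values.
\end{theorem}

\paragraph{Approximation scheme:}
Enumerating these values and their multiplicities would take time $n^{\poly(k/\eps)}$. We show that the exponent of $n$ can be made an absolute constant.
\begin{theorem}[Approximation scheme]\label{thm:alg}
There is a randomized algorithm that, given $\eps\in(0,1/2)$ and a profile of length $n$ with $k$ distinct frequencies, runs in time $(k/\eps)^{O(k^5/\eps)}\poly(n)$ and with probability at least $2/3$ returns a $(1-\eps)$-approximate PML distribution.
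\end{theorem}
The running time is polynomial in $n$ whenever $k/\eps\le(\log n)^{1/6}$. For large $k$ the theorem does not replace the polynomial time guarantee of \cite{ACSS20}.

\paragraph{Exact sparsity:}
For exact maximizers we find the sharp number of values, at the price of some exceptional symbols.
\begin{theorem}[Sparse exact PML]\label{thm:exact}
For all $k\ge1$ and $\delta\in(0,1]$ there is a constant $\Lambda(k,\delta)$ with the following property. Let $p$ be any PML distribution of a profile of length $n$ with $k$ distinct frequencies. Then all but at most $\Lambda(k,\delta)$ of the symbols $i$ with $p_i\ge\delta/n$ have their probabilities in one set of $k$ values. The statement is false with $k-1$ values.
\end{theorem}
\begin{cor}[Exact computation]\label{cor:exact}
If no symbol is seen exactly once, then every PML distribution has at most $k+\Lambda(k,1)$ distinct nonzero values. For each fixed $k$, an exact PML distribution of such a profile can be computed in time polynomial in $n$, with its values represented as real algebraic numbers.
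\end{cor}
Theorem~\ref{thm:exact} is proved by compactness, and the proof gives no explicit bound on $\Lambda$. The theorem also says nothing about probabilities below $\delta/n$. We leave open whether the threshold or the exceptions are needed when $n\ge2$. Theorems~\ref{thm:sparse} and~\ref{thm:alg} have neither limitation.

\subsection{Related work}
The convex relaxation is due to \cite{CSS19}, who obtained the factor $\exp(-\widetilde O(n^{2/3}))$. This was improved to $\exp(-O(\sqrt n\log n))$ in \cite{ACSS21} and to $\exp(-O(k\log n))$ in \cite{ACSS20}. Later, \cite{CJSS22} gave a faster rounding procedure. They also obtained the factor $\exp(-O(\min(k,|\mathbf R|)\log n))$ against distributions with values in a grid $\mathbf R$. Each of these guarantees loses a power of $n$ even when $k$ is constant.

Exact PML distributions are known for special profiles. For example, \cite{OSVZ04} used Descartes' rule of signs to show that the maximizer is uniform when all observed symbols have the same frequency $m_1\ge2$. In \cite{PJW17} it was observed numerically that PML distributions tend to merge nearby probabilities. For the nonparametric maximum likelihood estimator of a mixture, which allows fractional weights, a bound of $k$ atoms is classical \cite{Lin83}. See \cite{HNSW25} for the relation between that estimator and PML. The half-degree principle \cite{Tim03,Rie12} bounds the number of distinct coordinates needed to optimize a symmetric polynomial in terms of its degree, which here is $n$. In Section~\ref{sec:exact} we borrow from \cite{Rie12} the idea of perturbing the polynomial whose roots are the coordinates.

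Han and Niles-Weed \cite{HNW24} proved dimension-free $\chi^2$ bounds between a permutation mixture and the product of its averaged components. Our averaging step is in the same spirit. It has to control the relative error at a single profile, whose probability may be exponentially small. We also compare conditional and unconditional marginals of independent categorical variables. Asymptotic comparisons of this kind go back to \cite{Haj64} for two categories.

\subsection{Overview of techniques}
After Poissonization, the likelihood is a multilinear function of $N$ vectors in $\R^K$, one for each symbol. To prove Theorem~\ref{thm:sparse} we group the vectors of a maximizer into classes of small diameter, and replace each vector by its class average. Carath\'eodory's theorem and multilinearity then give a sparse solution that is at least as good as the averaged one. The main point is that the cost of averaging a class does not grow with its size. The Alexandrov--Fenchel inequality bounds this cost by correlations between pairs of symbols. These correlations are nonpositive, and the fixed counts in the profile bound their sum.

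For Theorem~\ref{thm:alg} we write the log-likelihood as the relaxed objective plus a gap. The relaxed objective is concave but needs high precision. The gap is not concave, but we show that it is Lipschitz in the logarithms of the variables. We can therefore guess a sparse solution up to small \emph{relative} error, which nearly fixes the gap. We then optimize the relaxation among solutions that match the guess.

For Theorem~\ref{thm:exact} we take a limit of counterexamples. De Finetti's theorem and negative correlation show that, in the limit, the symbols of a crowded cluster all maximize a single function $D$ of one variable. The second-order optimality conditions turn $L$ distinct values into $2L-1$ zeros of $D'$, even when the values collide in the limit. Descartes' rule then bounds $L$.

\section{The Likelihood and its Convex Relaxation}\label{sec:prelim}
Here we set up the notation and inequalities used in all three proofs.

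\paragraph{Assignments:}
Let $A$ be a nonnegative matrix with columns indexed by the labels. An \emph{assignment} $\sigma$ gives each row $i$ a label $\sigma_i$. Its \emph{weight} is $\prod_iA_{i\sigma_i}$ and its \emph{type} is $\sum_ie_{\sigma_i}$. For $\alpha\in\Z^K$, let $Z_A(\alpha)$ be the total weight of the assignments of type $\alpha$, which is zero if there are none. When there are some, $Z_A(\alpha)\prod_j\alpha_j!$ is the permanent of $A$ with column $j$ repeated $\alpha_j$ times. Writing $A-i$ for $A$ without row $i$, we have
\begin{equation}\label{eq:euler}
\sum_jA_{ij}Z_{A-i}(\alpha-e_j)=Z_A(\alpha),\qquad
\sum_iA_{ij}Z_{A-i}(\alpha-e_j)=\alpha_jZ_A(\alpha).
\end{equation}
If $Z_A(\alpha)>0$, draw an assignment of type $\alpha$ with probability proportional to its weight. Its \emph{marginals} are $P_{ij}=\Pr(\sigma_i=j)=A_{ij}Z_{A-i}(\alpha-e_j)/Z_A(\alpha)$. The matrix $P$ has row sums $1$ and column sums $\alpha$.

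\paragraph{Poissonization:}
For $y\ge0$ define $u(y)\in\R^K$ by $u_0(y)=e^{-y}$ and $u_j(y)=(y/m_j)^{m_j}e^{m_j-y}$ for $j\ge1$. Each $u_j$ is unimodal with maximum $u_j(m_j)=1$. The inequality $\log v\le v-1$ at $v=\sqrt{y/m_j}$ gives
\begin{equation}\label{eq:tail}
u_j(y)\le\exp\big(-(\sqrt y-\sqrt{m_j})^2\big),
\end{equation}
and this holds with equality for $j=0$. For $x\in\R_{\ge0}^N$ let $U(x)$ be the matrix with rows $u(x_i)$, and define
\[
F(x)=Z_{U(x)}(\phi),\qquad F^*=\max_xF(x).
\]
For a distribution $p$ and $s>0$ we have $F(sp)=c_\phi\,s^ne^{-s}\,\bbP(p,\phi)$, where $c_\phi>0$ depends only on the profile. So the maximizers of $F$ are the vectors $np$ with $p$ a PML distribution. Further, $F(x)\ge\beta F^*$ implies that $x/\|x\|_1$ is a $\beta$-approximate PML distribution.

Let $\cU\subseteq[0,1]^K$ be the set of nonnegative vectors that are entrywise at most some convex combination of the vectors $u(y)$. This set is convex and contains every $e_j$. By multilinearity and monotonicity,
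\begin{equation}\label{eq:max}
Z_A(\phi)\le F^*\quad\text{whenever all $N$ rows of $A$ lie in $\cU$.}
\end{equation}

\paragraph{The relaxation:}
Let $S$ be a nonnegative matrix with column sums $\phi$, whose row $a$ has sum $\mu_a$ and is attached to a \emph{position} $y_a>0$. The relaxed objective is
\[
G(S)=\sum_{a,j}S_{aj}\log\frac{u_j(y_a)\,\mu_a}{S_{aj}},
\]
where terms with $S_{aj}=0$ vanish. Up to an additive constant, this is the concave objective $\log\mathbf g$ of \cite{CSS19,ACSS20}, with the constraint on total probability moved into the objective.

\paragraph{Two inequalities:}
Inequalities of the following kind are known for coefficients of stable polynomials \cite{Spe05,Fis06}. Appendix~\ref{app} has a direct proof.
\begin{lemma}[Rhombus inequality]\label{lem:rhombus}
For every nonnegative $A$, every $\beta\in\Z^K$ and all labels $j,h,l$,
\[
Z_A(\beta+2e_j)\,Z_A(\beta+e_h+e_l)\le Z_A(\beta+e_j+e_h)\,Z_A(\beta+e_j+e_l).
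\]
\end{lemma}
Now let $A$ have $N$ rows, fix $i\ne i'$, and write $b=A_i$ and $b'=A_{i'}$. The \emph{pair matrix} of $i,i'$ is the symmetric matrix
\[
g_{jl}=Z_{A-i-i'}(\phi-e_j-e_l)/F^*.
\]
Thus $v^\top gv'$ is the value of $Z_A(\phi)/F^*$ after the two rows are replaced by $v$ and $v'$. Lemma~\ref{lem:rhombus} with $\beta=\phi-2e_j-e_h-e_l$ gives $g_{jj}g_{hl}\le g_{jh}g_{jl}$. Multiplying by $b_hb'_l$ and summing,
\begin{equation}\label{eq:negcor}
\kappa_j^{ii'}:=(gb)_j(gb')_j-(b^\top gb')\,g_{jj}\ge0.
\end{equation}
In particular, the events $\sigma_i=j$ and $\sigma_{i'}=j$ are nonpositively correlated. We also use the Alexandrov--Fenchel inequality for permanents (see \cite{vL81}), which in this notation reads
\begin{equation}\label{eq:af}
(a^\top gv)^2\ge(a^\top ga)(v^\top gv)\qquad\text{for all }a\in\R_{\ge0}^K,\ v\in\R^K.
\end{equation}

\section{Proof of Theorem~\ref{thm:sparse}}\label{sec:sparse}
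Here we prove the following statement, which gives Theorem~\ref{thm:sparse} after normalization.
\begin{theorem}\label{thm:sparseF}
For every $\eps\in(0,1/2)$ there is an $x'\in[0,n]^N$ with at most $144K^3(K+1)/\eps$ distinct coordinates such that $F(x')\ge(1-\eps)F^*$.
\end{theorem}
We first bound the cost of averaging two close rows by their correlation.
\begin{lemma}[Averaging a pair]\label{lem:pair}
Let $A$ have rows in $\cU$ and $Z_A(\phi)\ge F^*/2$. Write $A_i=a+d$ and $A_{i'}=a-d$, and let $g$ be the pair matrix of $i,i'$. If $\chi:=\sum_{j:a_j>0}d_j^2/a_j\le1/(136K)$, then
\[
-d^\top gd\le8\chi\sum_ja_j\kappa_j^{ii'}.
\]
\end{lemma}
\begin{proof}
Put $q=-d^\top gd$ and $\kappa_j=\kappa_j^{ii'}$. By \eqref{eq:negcor} we may assume $q>0$. By \eqref{eq:max}, the entries of $g$ and of $ga$ lie in $[0,1]$. Hence $q\le\|d\|_1^2\le K\chi<1/4$, and
\[
\gamma:=a^\top ga=Z_A(\phi)/F^*-q\ge1/4.
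\]
By \eqref{eq:af} the matrix $H=(ga)(ga)^\top/\gamma-g$ is positive semidefinite, and $H_{jj}\le4$. Put $\tau=a^\top gd$ and $w=d^\top Hd=\tau^2/\gamma+q$. Then $q\le w$ and $\tau^2\le\gamma w$. Since $gd=(\tau/\gamma)ga-Hd$, the Cauchy--Schwarz inequality for $H$ gives
\[
|(gd)_j|\le\sqrt{w/\gamma}+\sqrt{H_{jj}w}\le4\sqrt w.
\]
By definition, $\kappa_j=(ga)_j^2-(gd)_j^2-(\gamma+q)g_{jj}$. Therefore
\[
\gamma H_{jj}=\kappa_j+(gd)_j^2+qg_{jj}\le\kappa_j+17w.
\]
Using Cauchy--Schwarz twice more,
\[
w\le\Big(\sum_j|d_j|\sqrt{H_{jj}}\Big)^2\le\chi\sum_ja_jH_{jj}\le4\chi\sum_ja_j\kappa_j+68K\chi w.
\]
The last term is at most $w/2$, and $q\le w$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparseF}]
Let $x$ maximize $F$ and put $\omega=\eps/(48K^2)$. Each $\sqrt{u_j}$ is unimodal with values in $[0,1]$, so the curve $y\mapsto(\sqrt{u_j(y)})_j$ has $\ell_1$ length at most $2K$. Cut it into at most $3K/\omega$ arcs of length at most $\omega$. This partitions the rows into classes, and two rows of one class satisfy
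\[
\sum_j\big(\sqrt{u_j(x_i)}-\sqrt{u_j(x_{i'})}\big)^2\le\omega^2.
\]
For $i$ in a class $I$, let $A_i(t)=(1-t)u(x_i)+t\bar u_I$, where $\bar u_I$ is the average of $u(x_{i'})$ over $i'\in I$. Put $f(t)=Z_{A(t)}(\phi)/F^*$, so that $f(0)=1$. We claim that $f'(t)\ge-\eps$ whenever $t<1$ and $f(t)\ge1/2$.

Fix such a $t$, write $A=A(t)$, and let $g^i_j=Z_{A-i}(\phi-e_j)/F^*\in[0,1]$. By multilinearity,
\[
f'(t)=\sum_I\sum_{i\in I}\langle g^i,\bar u_I-u(x_i)\rangle
=\sum_I\frac1{|I|}\sum_{\{i,i'\}\subseteq I}\langle g^i-g^{i'},u(x_{i'})-u(x_i)\rangle.
\]
For a pair $i\ne i'$ in $I$, use the notation of Lemma~\ref{lem:pair}. Then $g^i=g(a-d)$, $g^{i'}=g(a+d)$ and $u(x_i)-u(x_{i'})=2d/(1-t)$. So the inner product for this pair equals $4d^\top gd/(1-t)$. Since $a\ge(1-t)(u(x_i)+u(x_{i'}))/2$, we also have
\[
\chi\le(1-t)\sum_j\frac{(u_j(x_i)-u_j(x_{i'}))^2}{2(u_j(x_i)+u_j(x_{i'}))}\le(1-t)\omega^2,
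\]
with $0/0$ read as $0$. Lemma~\ref{lem:pair} now gives
\begin{equation}\label{eq:fprime}
f'(t)\ge-16\omega^2\sum_I\frac1{|I|}\sum_{i\in I}\sum_j\ \sum_{i'\in I\setminus\{i\}}A_{i'j}\kappa_j^{ii'}.
\end{equation}
By \eqref{eq:negcor}, the innermost sum can only grow if we extend it to all $i'\ne i$. Apply the second identity of \eqref{eq:euler} to $(A,\phi)$ and to $(A-i,\phi-e_j)$. This yields
\[
\sum_{i'\ne i}A_{i'j}\kappa_j^{ii'}\le g^i_j\,\phi_jf(t)-f(t)\,(\phi_j-1)g^i_j=f(t)g^i_j\le1.
\]
So \eqref{eq:fprime} gives $f'(t)\ge-16\omega^2\cdot K\cdot3K/\omega=-\eps$, as claimed. As $\eps<1/2$, it follows that $f(1)\ge1-\eps$.

By Carath\'eodory's theorem, each $\bar u_I$ is a convex combination of at most $K+1$ of the vectors $u(x_i)$, $i\in I$. For each row of $I$, independently choose one of these $K+1$ positions according to the convex weights. By multilinearity the resulting vector $x'$ has $\E F(x')=f(1)F^*$. Some outcome therefore has $F(x')\ge(1-\eps)F^*$, and it has at most $(K+1)\cdot3K/\omega$ distinct coordinates.
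\end{proof}

\section{Algorithm and Proof of Theorem~\ref{thm:alg}}\label{sec:alg}
Here we give the approximation scheme. It suffices to achieve the factor $e^{-O(\eps)}$ when $1/\eps\ge10$ is an integer.

We may also assume $N\le n^2/\eps$. Indeed, map a larger domain to $[n^2/\eps]$ by a uniformly random function. The symbols of any fixed sample have distinct images with probability at least $1-\eps$. So some image of a PML distribution keeps a $1-\eps$ fraction of its likelihood. We use the parameters
\[
C=\frac{144K^3(K+1)}\eps,\qquad \eta=\frac{\eps}{100C^2K^3},\qquad \lambda=\frac{\eps}{2CKN}\big(e\sqrt N\big)^{-K},
\]
and let $Y$ be the set of multiples of $\eps/N$ in $(0,n+1]$.

A \emph{table} is a nonnegative matrix $T$ with $K$ columns, positive integer row sums $n_a$ and integer column sums $\alpha$. Let $B(T)$ be the row-stochastic matrix that has $n_a$ copies of the row $T_a/n_a$. The \emph{gap} of $T$ is
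\[
\rho(T)=\log Z_{B(T)}(\alpha).
\]
Repeating column $j$ of $B(T)$ exactly $\alpha_j$ times and dividing it by $\alpha_j$ gives a doubly stochastic matrix of order $s=\sum_j\alpha_j$. By the van der Waerden bound (see \cite{vL81}), its permanent is at least $s!/s^s\ge e^{-s}$. Hence
\begin{equation}\label{eq:vdw}
e^{\rho(T)}\ge\prod_{j:\alpha_j>0}\frac{\alpha_j^{\alpha_j}e^{-\alpha_j}}{\alpha_j!}\ge\prod_{j:\alpha_j>0}\frac1{e\sqrt{\alpha_j}}.
\end{equation}
The next lemma restates Theorem~\ref{thm:sparseF} in terms of tables. We prove it in Appendix~\ref{app}.

\begin{lemma}[Reference table]\label{lem:ref}
There is a table $T$ with $c\le C$ rows, row sums $n_a$, column sums $\phi$, support $E$ and positions $y_a\in Y$ such that $G(T)+\rho(T)\ge\log F^*-O(\eps)$. Further, there are reals $r_a,z_j$ such that for all $(a,j)\in E$,
\[
\frac{T_{aj}}{n_a}\ge\lambda,\qquad u_j(y_a)\ge\lambda,\qquad \log\frac{u_j(y_a)\,n_a}{T_{aj}}=r_a+z_j.
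\]
\end{lemma}

For each $y\in Y$ and each $j$, compute an integer power $\hat u_j(y)$ of $1+\eta$ that is within a factor $1+\eta$ of $u_j(y)$. A \emph{guess} consists of a number $c\le C$, a set $E\subseteq[c]\times\{0,\dots,k\}$, and integer powers of $1+\eta$, namely $\tilde n_a\in[1,N]$ for $a\in[c]$ and $\tilde b_{aj},\tilde u_{aj}\in[\lambda/2,2]$ for $(a,j)\in E$. The guess is \emph{correct} if $c$ and $E$ are those of Lemma~\ref{lem:ref} and
\[
\tilde n_a\le n_a\le(1+\eta)\tilde n_a,\qquad \tilde b_{aj}\le T_{aj}/n_a\le(1+\eta)\tilde b_{aj},\qquad \tilde u_{aj}=\hat u_j(y_a).
\]
By Lemma~\ref{lem:ref}, a correct guess exists.

Given a guess, let $Y_a$ be the set of $y\in Y$ with $\hat u_j(y)=\tilde u_{aj}$ for all $j$ such that $(a,j)\in E$. We consider nonnegative matrices $S$ with one row $(a,y)$, at position $y$, for each $a\in[c]$ and $y\in Y_a$. We require $S_{ayj}=0$ for $(a,j)\notin E$ and write $\mu_{ay}=\sum_jS_{ayj}$. The program for the guess is
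\begin{equation}\label{eq:prog}
\begin{aligned}
\text{maximize }G(S)\quad\text{subject to}\quad
&\textstyle\sum_{a,y}S_{ayj}=\phi_j&&\text{for all }j,\\
&\textstyle\sum_y\mu_{ay}\in\Z\cap[\tilde n_a,(1+\eta)\tilde n_a]&&\text{for all }a,\\
&\tilde b_{aj}\mu_{ay}\le S_{ayj}\le(1+\eta)\tilde b_{aj}\mu_{ay}&&\text{for }(a,j)\in E,\ y\in Y_a.
\end{aligned}
\end{equation}

\begin{algorithm}[H]
\caption{ApproximationScheme$(\phi,\eps)$}\label{alg:main}
\begin{algorithmic}[1]
\State List all guesses.
\State For each guess with \eqref{eq:prog} feasible, find a solution $S$ within additive error $\eps$ of the optimum.
\State For each such $S$, compute the candidate $x'=\mathrm{Round}(S)$.
\State Estimate $\bbP(x'/\|x'\|_1,\phi)$ within a factor $1+\eps$ for each candidate, and return the distribution with the largest estimate.
\end{algorithmic}
\end{algorithm}

The next two lemmas give the guarantees of Steps 2 and 3. The first is proved in Appendix~\ref{app}. The second is proved in Section~\ref{sec:round}, where $\mathrm{Round}$ is described.
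\begin{lemma}[Solving the program]\label{lem:solve}
For each guess, Step 2 takes time $C^{O(C)}\poly(n)$.
\end{lemma}
\begin{lemma}[Rounding]\label{lem:round}
$\mathrm{Round}(S)$ runs in polynomial time and returns a vector $x'\in Y^N$. For a correct guess, $\log F(x')\ge G(S)+\rho(T)-O(\eps)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
For a correct guess, placing row $T_a$ at $(a,y_a)$ gives a feasible solution of \eqref{eq:prog}. So $G(S)\ge G(T)-\eps$, and Lemmas~\ref{lem:ref} and~\ref{lem:round} give $F(x')\ge e^{-O(\eps)}F^*$.

Each likelihood in Step 4 is a known multiple of the permanent of a nonnegative rational $N\times N$ matrix. The algorithm of Jerrum, Sinclair and Vigoda \cite{JSV04} estimates such a permanent within a factor $1+\eps$ in time polynomial in its size, in $1/\eps$ and in the logarithm of the inverse failure probability. We make all estimates accurate together with probability at least $2/3$. The output is then an $e^{-O(\eps)}$-approximate PML distribution.

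A guess contains $O(CK)$ numbers, each with $O(\eta^{-1}\log(N/\lambda))=\poly(k/\eps)\log(2n)$ possible values. Since $CK=O(k^5/\eps)$ and $(\log 2n)^q\le q!\cdot2n$ for every integer $q\ge0$, there are at most $(k/\eps)^{O(k^5/\eps)}\,n$ guesses. With Lemma~\ref{lem:solve} this gives the running time.
\end{proof}

\subsection{Stability of the gap}\label{sec:gap}
The gap is not small. For the table $(N/2,N/2)$ with one row it is about $-\frac12\log N$. Here we show that it nevertheless changes little under relative perturbations of the table. We begin with an auxiliary bound on marginals.

\begin{lemma}\label{lem:marg}
Let $B$ be row-stochastic, with column sums within $\ell_1$ distance $\zeta$ of $\alpha\in\Z^K$, and suppose $Z_B(\alpha)>0$.
\begin{enumerate}
\item[(a)] The marginals $P$ of $(B,\alpha)$ satisfy $\|P-B\|_1\le2K^2+K\zeta$.
\item[(b)] If $B'$ satisfies the same hypotheses and is within a factor $1+\xi$ of $B$, then
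\[
|\log Z_B(\alpha)-\log Z_{B'}(\alpha)|\le(2K^2+K\zeta)\,\xi.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By continuity we may assume that $B$ is positive. Choose $h$ with $\alpha_h\ge1$ and put
\[
M_{ij}=B_{ij}\,\frac{Z_{B-i}(\alpha-e_h)}{Z_B(\alpha+e_j-e_h)}.
\]
Expand along row $i$ and apply Lemma~\ref{lem:rhombus} to $B-i$ with $\beta=\alpha-e_j-e_h-e_l$. We get
\begin{align*}
Z_B(\alpha+e_j-e_h)\,Z_{B-i}(\alpha-e_j)
&=\sum_lB_{il}\,Z_{B-i}(\alpha+e_j-e_h-e_l)\,Z_{B-i}(\alpha-e_j)\\
&\le\sum_lB_{il}\,Z_{B-i}(\alpha-e_l)\,Z_{B-i}(\alpha-e_h)=Z_B(\alpha)\,Z_{B-i}(\alpha-e_h).
\end{align*}
This says that $M\ge P$ entrywise. By \eqref{eq:euler}, column $j$ of $M$ sums to $\alpha_j+1$ for $j\ne h$, and column $h$ sums to $\alpha_h$. So $\|M-P\|_1=K-1$.

View $M-B$ as a signed flow from rows to columns. Give row $i$ the height $Z_{B-i}(\alpha-e_h)$ and column $j$ the height $Z_B(\alpha+e_j-e_h)$. The flow on each edge runs strictly downhill, so it is acyclic. The absolute imbalances sum to $K-1$ over the rows, and to at most $K-1+\zeta$ over the columns. Hence the flow decomposes into simple paths of total value at most $K-1+\zeta/2$. Each path has at most $2K$ edges, so $\|M-B\|_1\le2K(K-1)+K\zeta$. The triangle inequality proves (a).

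(b) Let $B^t=(1-t)B+tB'$, with marginals $P^t$. The entries of $B'-B$ sum to zero. Summing over the common support,
\[
\frac d{dt}\log Z_{B^t}(\alpha)=\sum_{i,j}(P^t_{ij}-B^t_{ij})\,\frac{B'_{ij}-B_{ij}}{B^t_{ij}}.
\]
Each fraction has absolute value at most $\xi$, so (a) gives the bound.
\end{proof}

Part (b) handles tables with the same row and column sums. We next change these sums by one.
\begin{lemma}\label{lem:unit}
Let $T$ be a table with $T_{aj}\ge8K^2$, and obtain $T^+$ by adding $1$ to this entry. Then $|\rho(T^+)-\rho(T)|=O(K^2/T_{aj})$.
\end{lemma}
\begin{proof}
Let $\alpha$ be the column sums of $T$ and put $b=T_a/n_a$. Obtain $B$ from $B(T)$ by adding one more row $i$ equal to $b$. The column sums of $B$ are within distance $2$ of $\alpha+e_j$. Since $T_{aj}\le n_a$, the matrix $B$ is within a factor $1+1/T_{aj}$ of $B(T^+)$. By Lemma~\ref{lem:marg}(b),
\[
|\rho(T^+)-\log Z_B(\alpha+e_j)|\le3K^2/T_{aj}.
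\]
The marginals of $(B,\alpha+e_j)$ satisfy $P_{ij}/b_j=e^{\rho(T)}/Z_B(\alpha+e_j)$. The $n_a+1$ copies of $b$ have equal marginals, so Lemma~\ref{lem:marg}(a) gives $(n_a+1)|P_{ij}-b_j|\le3K^2$. Thus $|P_{ij}/b_j-1|\le3K^2/T_{aj}\le3/8$, and taking logarithms finishes the proof.
\end{proof}

\begin{theorem}[Stability of the gap]\label{thm:gap}
Let $T,T'$ be tables with at most $C$ rows that are within a factor $1+\xi$, where $\xi\le1/(16CK^3)$. Then $|\rho(T)-\rho(T')|=O(C^2K^3\xi)$.
\end{theorem}
\begin{proof}
View the support of $T$ as a bipartite graph with edge weights $T_e$, and take a spanning forest of maximum weight. Start from $T'-T$. For each edge $e'$ outside the forest, cancel its entry by alternately subtracting and adding that entry around the cycle which $e'$ closes. The result $\Delta$ is supported on the forest and has the same row and column sums as $T'-T$. These sums are integers, so removing leaves one at a time shows that $\Delta$ has integer entries.

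Every forest edge $e$ on the cycle of $e'$ has $T_e\ge T_{e'}$. Hence
\[
|\Delta_e|\le CK\xi\,T_e\le T_e/(16K^2),
\]
and in particular $T_e\ge16K^2$ whenever $\Delta_e\ne0$. Move from $T$ to $T+\Delta$ by changing one entry by $\pm1$ at a time. Each entry that changes stays above $T_e/2\ge8K^2$. The forest has at most $C+K\le2C$ edges. So Lemma~\ref{lem:unit} bounds the total change in $\rho$ by
\[
\sum_e|\Delta_e|\cdot O(K^2/T_e)=O(C^2K^3\xi).
\]
Finally, $T+\Delta$ and $T'$ have the same row and column sums and are within a factor $1+O(CK\xi)$. By Lemma~\ref{lem:marg}(b) their gaps differ by $O(CK^3\xi)$.
\end{proof}

\subsection{Rounding algorithm and proof of Lemma~\ref{lem:round}}\label{sec:round}
For each nonzero row of $S$ put $b_{ay}=S_{ay}/\mu_{ay}$. Then
\[
G(S)=\sum_{a,y}\mu_{ay}\,\psi(y,b_{ay}),\qquad\text{where }\psi(y,b)=\sum_jb_j\log\frac{u_j(y)}{b_j}.
\]
The procedure $\mathrm{Round}$ does the following for each $a$. Its first step is the sparsification of \cite[Lemma 4.3]{ACSS20}.
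\begin{enumerate}
\item Keeping the vectors $b_{ay}$ and the sum $\sum_y\mu_{ay}b_{ay}$ fixed, maximize $G$ over the weights $\mu_{ay}\ge0$. Take a basic optimal solution of this linear program. It has at most $K$ nonzero weights, and their total is the same integer as before.
\item For each $y$, create $\lfloor\mu_{ay}\rfloor$ symbols with position $y$ and vector $b_{ay}$.
\item The fractional parts of the weights sum to an integer smaller than $K$. Create that many further symbols, at any position in $Y_a$. Give each of them the average of the vectors $b_{ay}$, weighted by the fractional parts.
\end{enumerate}
The vectors of the created symbols form a row-stochastic matrix $B'$ with column sums $\phi$. In particular there are $N$ symbols. The output $x'$ is the list of their positions.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
The running time is that of $c$ linear programs. Suppose the guess is correct. Every vector $b$ used for the index $a$ satisfies $\tilde b_{aj}\le b_j\le(1+\eta)\tilde b_{aj}$ for $(a,j)\in E$, and $b_j=0$ otherwise. For every such $b$ and every $y\in Y_a$, Lemma~\ref{lem:ref} gives
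\begin{equation}\label{eq:affine}
\log\big(u_j(y)/b_j\big)=r_a+z_j+O(\eta)\qquad\text{for }(a,j)\in E.
\end{equation}
Hence $\psi(y,b)=r_a+\langle z,b\rangle+O(\eta)$. The first step does not decrease $G$. The third step preserves the sum of the affine parts, and involves total weight at most $CK$. Therefore
\[
\sum_i\psi(x'_i,B'_i)\ge G(S)-O(CK\eta).
\]

Let $P'$ be the marginals of $(B',\phi)$, and put $w_{ij}=\log(u_j(x'_i)/B'_{ij})$ on the support of $B'$. Keep only the assignments in this support and apply Jensen's inequality. This gives
\[
\log F(x')\ge\log Z_{B'}(\phi)+\sum_{i,j}P'_{ij}w_{ij}.
\]
The matrices $P'$ and $B'$ have the same row and column sums. So \eqref{eq:affine} and Lemma~\ref{lem:marg}(a) give $\sum_{i,j}(P'_{ij}-B'_{ij})w_{ij}=O(K^2\eta)$. Also, $\sum_{i,j}B'_{ij}w_{ij}=\sum_i\psi(x'_i,B'_i)$.

Finally, let row $a$ of the table $T'$ be the sum of the rows of $B'$ created for $a$. The matrices $B'$ and $B(T')$ are within a factor $1+\eta$, and $T'$ and $T$ are within a factor $(1+\eta)^2$. By Lemma~\ref{lem:marg}(b) and Theorem~\ref{thm:gap},
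\[
\log Z_{B'}(\phi)=\rho(T)+O(C^2K^3\eta).
\]
By the choice of $\eta$, all these errors are $O(\eps)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:exact}}\label{sec:exact}
Throughout this section $x$ maximizes $F$, and $\sigma$ is the random assignment of type $\phi$ for $U(x)$. We first locate the coordinates of $x$.
\begin{lemma}\label{lem:locate}
If $x_i>0$, then $|\sqrt{x_i}-\sqrt{m_j}|\le1$ for some label $j$. If also $m_1\ge2$, then $x_i\ge1$.
\end{lemma}
\begin{proof}
Let $X=m_{\sigma_i}$. Replacing $x_i$ by $x_ie^v$ multiplies $F$ by $\E[e^{vX}]\exp(x_i-x_ie^v)$. This factor is maximal at $v=0$, so $\E X=x_i$ and $\operatorname{Var}X\le x_i$. Hence $|m_j-x_i|\le\sqrt{x_i}$ for some $j$, which gives the first claim. If $m_1\ge2$, then $X\le X(X-1)$, and taking expectations gives $x_i\le x_i^2$.
\end{proof}

Suppose that no constant $\Lambda(k,\delta)$ exists. Then there is a sequence of profiles, domains and maximizers, indexed by $\nu$, for which the required number of exceptions tends to infinity. We usually omit $\nu$ and pass to subsequences freely.

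We may assume that every difference $\sqrt{m_j}-\sqrt{m_l}$ converges in $[-\infty,\infty]$. Put two labels in the same \emph{cluster} if this limit is finite. Attach each row with $x_i\ge\delta$ to the cluster of a label given by Lemma~\ref{lem:locate}. We may assume that, for each cluster, the number of attached rows is either bounded or tends to infinity.

\begin{lemma}[Crowded clusters]\label{lem:cluster}
Let $\Gamma$ be a cluster with $r$ nonzero labels whose number of attached rows tends to infinity. Then, for all large $\nu$, these rows take at most $r$ distinct values.
\end{lemma}
\begin{proof}
Otherwise we may assume that, for every $\nu$, the rows $1,\dots,L$ are attached to $\Gamma$ and have distinct values, where $L=r+1$.

\emph{Step 1: local coordinates.} If $0\in\Gamma$, the frequencies of the labels in $\Gamma$ are eventually constant. In this case put $y(s)=s$ and $f_j=u_j$ for $j\in\Gamma$. If $0\notin\Gamma$, fix $l\in\Gamma$ and put
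\[
y(s)=(\sqrt{m_l}+s)^2,\qquad f_j(s)=e^{-2(s-a_j)^2},\qquad a_j=\lim(\sqrt{m_j}-\sqrt{m_l})\quad(j\in\Gamma).
\]
In both cases, locally uniformly for $s\in\mathbb C$,
\begin{equation}\label{eq:local}
u_j(y(s))\to f_j(s)\quad\text{for }j\in\Gamma,\qquad u_j(y(s))\to0\quad\text{for }j\notin\Gamma.
\end{equation}
The first limit follows from $2m\log(1+w/\sqrt m)-2w\sqrt m-w^2\to-2w^2$ as $m\to\infty$. The second follows from \eqref{eq:tail} and the identity $|u_j(y)|=u_j(|y|)e^{|y|-\operatorname{Re}y}$, whose last factor stays bounded.

The attached rows have real coordinates $s_i^\nu$, with $y(s_i^\nu)=x_i$, in a fixed compact interval $J$. If $0\in\Gamma$ we take $J\subset(0,\infty)$. Every $f_j$ is positive on $J$. We may assume $s_i^\nu\to s_i$ for $i\le L$. By pigeonhole, there are subintervals of $J$ whose lengths tend to zero and whose numbers of attached rows tend to infinity. So we may choose a point $s_*$ and further rows $L+1,L+2,\dots$, each defined for large $\nu$, whose coordinates tend to $s_i:=s_*$.

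\emph{Step 2: the limit factorizes.} For every $q$,
\[
\Pr(\sigma_1=j_1,\dots,\sigma_q=j_q)=\gamma_\nu(j_1,\dots,j_q)\prod_{i\le q}u_{j_i}(x_i).
\]
Here $\gamma_\nu(j_1,\dots,j_q)$ is the value of $Z_{U(x)}(\phi)/F^*$ after the first $q$ rows are replaced by $e_{j_1},\dots,e_{j_q}$. It is symmetric in its arguments and lies in $[0,1]$ by \eqref{eq:max}. Along a diagonal subsequence, $\gamma_\nu\to\gamma$ for all $q$. By \eqref{eq:local}, the limiting laws define an infinite random sequence with values in $\Gamma$, whose finite-dimensional probabilities are $\gamma(j_1,\dots,j_q)\prod_{i\le q}f_{j_i}(s_i)$.

The terms after the first $L$ are exchangeable. By de Finetti's theorem they are conditionally i.i.d.\ with a random law $\pi$. The variance of $\pi_j$ is the covariance of the events that two given terms equal $j$, which is nonpositive by \eqref{eq:negcor}. So $\pi$ is deterministic.

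Now reweight the law of the whole sequence by a density proportional to $\prod_{i\le L}f_{\sigma_i}(s_*)/f_{\sigma_i}(s_i)$. The new law is exchangeable in all coordinates. It is absolutely continuous with respect to the old law, so its empirical frequencies still converge to $\pi$ almost surely. By de Finetti's theorem it is i.i.d.\ with law $\pi$. Hence, on $\Gamma^L$,
\[
\gamma(j_1,\dots,j_L)=c_0\prod_{i\le L}z_{j_i},\qquad\text{where }z_j=\pi_j/f_j(s_*)\text{ and }c_0>0.
\]
Let $\Psi_\nu(w_1,\dots,w_L)$ be the value of $F/F^*$ after $x_i$ is replaced by $y(w_i)$ for $i\le L$. We conclude that, locally uniformly on $\mathbb C^L$,
\begin{equation}\label{eq:product}
\Psi_\nu(w)\to c_0\prod_{i\le L}D(w_i),\qquad\text{where }D=\sum_{j\in\Gamma}z_jf_j\text{ is positive on }J.
\end{equation}

\emph{Step 3: optimality in the limit.} An entire symmetric function of $w_1,\dots,w_L$ is an entire function of the coefficients of the monic polynomial $\prod_i(s-w_i)$. Bounded coefficients give bounded roots. So \eqref{eq:product} also holds locally uniformly in the coefficients, and the derivatives converge too.

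The polynomial $Q_\nu=\prod_{i\le L}(s-s_i^\nu)$ has distinct real roots. So every nearby real monic polynomial has real roots close to these, and $Q_\nu$ is a local maximizer of $\Psi_\nu$ over all real coefficients, with value $1$. It follows that at $Q=\prod_{i\le L}(s-s_i)$ the limit function has value $1$, zero gradient and a negative semidefinite Hessian. The last two properties pass to its logarithm.

Put $h=D'/D$, and let $R$ be a real polynomial of degree less than $L$. Integrate over small circles around the roots of $Q$. For small $t$, the sum of $\log D$ over the roots of $Q+tR$ is
\[
\frac1{2\pi\mathrm i}\oint\log D\cdot\frac{(Q+tR)'}{Q+tR}\,ds.
\]
After an integration by parts, its derivative in $t$ is $-\frac1{2\pi\mathrm i}\oint hR/(Q+tR)\,ds$. The two optimality conditions therefore say that
\begin{equation}\label{eq:res}
\sum\operatorname{Res}\frac{hR}Q=0,\qquad\sum\operatorname{Res}\frac{hR^2}{Q^2}\le0,
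\end{equation}
where the sums run over the roots of $Q$.

\emph{Step 4: counting zeros.} Let $s_0$ be a root of $Q$ of multiplicity $\ell$, and write $h=\sum_{b\ge0}h_b(s-s_0)^b$. We may choose $R$ so that $R/Q$ is any real combination of $(s-s_0)^{-1},\dots,(s-s_0)^{-\ell}$. Then \eqref{eq:res} says that $h_0=\dots=h_{\ell-1}=0$, and that the matrix $(h_{a+b-1})_{a,b=1}^\ell$ is negative semidefinite.

In a semidefinite matrix, a zero diagonal entry forces its row to vanish. If $\ell\ge2$, row $1$ vanishes because $h_1=0$. For $2\le a\le\ell-1$, the diagonal entry $h_{2a-1}$ also appears in row $a-1$, so by induction row $a$ vanishes. For every $\ell\ge1$ we obtain
\[
h_0=\dots=h_{2\ell-2}=0,\qquad h_{2\ell-1}\le0.
\]
Thus every pole of $h/Q^2$ in $J$ is simple with negative residue. Between two consecutive poles this function goes from $-\infty$ to $+\infty$, so it has a zero there. Since $Q^2$ has $2L$ zeros in $J$, the function $h$ has at least $2L-1=2r+1$ zeros in $J$, counted with multiplicity. The same holds for $D'$.

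If $0\in\Gamma$, then $V=e^sD$ is a nonzero polynomial with at most $r$ nonconstant terms. So $e^sD'=V'-V$ is a nonzero polynomial with at most $2r+1$ terms. By Descartes' rule it has at most $2r$ positive zeros. If $0\notin\Gamma$, then $e^{2s^2}D'$ is a nonzero sum of at most $r$ real exponentials with linear coefficients. By repeated use of Rolle's theorem, such a sum has at most $2r-1$ real zeros. Both bounds count multiplicity, so both cases give a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
By Lemma~\ref{lem:cluster}, for large $\nu$ the rows attached to the crowded clusters take at most $k$ values in total. The other clusters have a bounded number of attached rows. This contradicts the choice of the sequence, so $\Lambda(k,\delta)$ exists.

To see that $k$ values are needed, put $R=\sqrt{\log(2k)}$. Choose frequencies with $\sqrt{m_1}\ge R+1$ and $\sqrt{m_{j+1}}-\sqrt{m_j}>2R$, and take $\phi_1=\dots=\phi_k=t$ and $N=kt$. Fix $j\ge1$. The marginals of a maximizer satisfy $\sum_iP_{ij}=t$, and $P_{ij}\le u_j(x_i)$ by \eqref{eq:max}. By \eqref{eq:tail}, the rows with $|\sqrt{x_i}-\sqrt{m_j}|>R$ contribute at most $t/2$ to this sum. So each of $k$ disjoint intervals in $[1,\infty)$ contains at least $t/2$ coordinates of $x$, and $t$ is arbitrary.
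\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
By Lemma~\ref{lem:locate}, every nonzero probability is at least $1/n$. So there are at most $n$ of them, and by Theorem~\ref{thm:exact} they take at most $k+\Lambda(k,1)$ values. For fixed $k$ there are polynomially many choices for the multiplicities of these values.

For each choice, the likelihood is a polynomial of degree $n$ in a fixed number of variables. Its coefficients are found in polynomial time by expanding $\prod_i\sum_jp_i^{m_j}t_j$, over the nonzero $p_i$, as a polynomial in these variables and $t_0,\dots,t_k$. With a fixed number of variables, a polynomial can be maximized exactly over a simplex in polynomial time, and the resulting algebraic numbers can be compared in polynomial time \cite{BPR06}. We return the best choice.
\end{proof}

\appendix
\section{Remaining Proofs from Sections~\ref{sec:prelim} and~\ref{sec:alg}}\label{app}

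\subsection{Proof of Lemma~\ref{lem:rhombus}}
We use a positivity argument in the style of Ginibre \cite{Gin70}. Both sides are sums over pairs of assignments $(\sigma,\sigma')$ whose types add up to $2\beta+2e_j+e_h+e_l$. Fix the unordered pair $\{\sigma_i,\sigma_i'\}$ for every row $i$. This fixes the product of the two weights. Let $\theta$ be uniform on $[0,2\pi)^K$. The number of ways to order these pairs so that the two types differ by a given vector $v$ is
\[
\E\big[W(\theta)\cos\langle v,\theta\rangle\big],\qquad\text{where }W(\theta)=\prod_{i:\sigma_i\ne\sigma'_i}2\cos(\theta_{\sigma_i}-\theta_{\sigma'_i}).
\]
The right side of the lemma has $v=e_h-e_l$, and the left side has $v=2e_j-e_h-e_l$. Both integrands are invariant under a common rotation of the angles, so we may set $\theta_j=0$. The right count minus the left count is then
\[
\E\big[W(\theta)\big(\cos(\theta_h-\theta_l)-\cos(\theta_h+\theta_l)\big)\big]=2\,\E\big[W(\theta)\sin\theta_h\sin\theta_l\big].
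\]
Expand each factor of $W$ by $\cos(s-t)=\cos s\cos t+\sin s\sin t$. The expectation becomes a nonnegative combination of products of moments $\E[\cos^at\,\sin^bt]$ with $t$ uniform. Every such moment is nonnegative. \qed

\subsection{Proof of Lemma~\ref{lem:ref}}
Take the vector from Theorem~\ref{thm:sparseF} and round each coordinate up to $Y$. This raises the sum of the coordinates by at most $\eps$, so it lowers $F$ by a factor of at most $e^{\eps}$. Call the result $x$, and let $y_1,\dots,y_c$ be its distinct values. Group the rows of $A=U(x)$ by these values.

Suppose that for some pair $(a,j)$ the entries of group $a$ in column $j$ are nonzero, but their marginals sum to less than $\eps/(CK)$. Set these entries to zero. By the union bound, this removes at most an $\eps/(CK)$ fraction of $Z_A(\phi)$. Recompute the marginals and repeat while possible. There are at most $CK$ steps, so at the end
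\[
Z_A(\phi)\ge(1-3\eps)F^*\ge F^*/2.
\]
Rows in one group have equal marginals. Hence $P_{ij}\ge\eps/(CKN)$ on the whole support of the final matrix $A$.

A nonnegative matrix can be scaled by positive row and column factors to prescribed row and column sums whenever some matrix with the same support has these sums \cite{RS89}. Here $P$ is such a matrix. (If $\phi_0=0$, column $0$ of $A$ is now zero and we ignore it.) So $A_{ij}=B_{ij}e^{r_a+z_j}$ for $i$ in group $a$, where $B$ is row-stochastic with column sums $\phi$. The row factor depends only on $a$, because it is determined by the row of $A$ and by $z$.

Let $T_a$ be the sum of the rows of $B$ in group $a$. Then $B=B(T)$ and
\[
\log Z_A(\phi)=\rho(T)+\sum_an_ar_a+\sum_j\phi_jz_j=\rho(T)+G(T).
\]
It remains to prove the two lower bounds. Scaling does not change the marginals, and $Z_{B-i}(\phi-e_j)\le1$. So \eqref{eq:vdw} gives $P_{ij}\le B_{ij}(e\sqrt N)^K$. By \eqref{eq:max} we also have $P_{ij}\le A_{ij}F^*/Z_A(\phi)\le2u_j(y_a)$. Hence both $B_{ij}$ and $u_j(y_a)$ are at least $\lambda$ on the support. \qed

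\subsection{Proof of Lemma~\ref{lem:solve}}
The constraints of \eqref{eq:prog} are linear and rational, apart from $c\le C$ integrality conditions. For the objective, note that for $s,\mu>0$,
\[
s\log(\mu/s)=\min_{\theta>0}\big(\theta\mu-s(1+\log\theta)\big).
\]
The choice $\theta=(1+\xi)s/\mu$ with $\xi\ge0$ exceeds the minimum by $s(\xi-\log(1+\xi))\le s\xi^2$.

For each variable $S_{ayj}$, restrict $\theta$ to a geometric grid of ratio $1+\eps/N$ that covers $[\tilde b_{aj},(1+\eta)\tilde b_{aj}]$. Represent the resulting minimum by an auxiliary variable that is bounded above by each of the linear functions. Round all logarithms to rationals with error at most $\eps/(8N)$. The entries of $S$ sum to $N$, so the objective changes by at most $\eps^2/N+\eps/4\le\eps/2$ at every feasible point.

An optimum of the new program is therefore within $\eps$ of the optimum of \eqref{eq:prog}. The new program is a mixed integer linear program of size $\poly(n,C)$ with at most $C$ integer variables. The algorithms of Lenstra and Kannan \cite{Len83,Kan87} solve such a program, or report that it is infeasible, in time $C^{O(C)}$ times a polynomial in its size. \qed

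\end{document}
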